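\documentclass[11pt,a4paper]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}{\mathbf{a}}
\newcommand{\tv}{\mathbf{t}}
\newcommand{\sv}{\mathbf{s}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Herm}{\operatorname{Herm}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\SW}{\mathtt{SW}}
\newcommand{\LOSR}{\mathtt{LOSR}}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}

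\title{Self-Testing of Mixed States and the Value of Entanglement\\ in Games of Incomplete Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a quantum correlated equilibrium of a Bayesian game, selfish players measure a shared state, and none of them gains by measuring differently. We show that this condition can determine the state, even a mixed one.

Call a finite-dimensional state of $n\ge 2$ players \emph{tomographic} if the states to which each player can be steered by the others span that player's space of Hermitian matrices. When the local dimensions are equal, almost every state is tomographic. For each tomographic $\rho$ we construct a finite game, with classical types and actions, in which $\rho$ yields social welfare $1$. Conversely, the advice of any equilibrium of welfare $p$, in any finite dimension, contains a copy of $\rho$ of weight $p$, up to local isometries and transpositions.

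We draw two consequences. First, every entangled tomographic state, even a Bell-local one, outperforms all separable advice in some game. So does every other entangled state, once an arbitrarily small amount of separable noise is mixed in. With payoffs in $[0,1]$, the state gives every player at least $1-\eta$ in a strict equilibrium, while no equilibrium with separable advice gives any player more than $\eta$; the numbers of types and actions are bounded independently of $\eta$. Second, for arbitrary finite-dimensional states, processed by local operations and shared randomness, we characterize when one state is at least as valuable as another in all games.
\end{abstract}

\section{Introduction}

Advice changes the equilibria of a game, and quantum advice changes them in ways that classical advice cannot. In a full coordination game of incomplete information this is Bell's theorem in other words \cite{BL13}, and the effect persists when interests conflict \cite{Pappa15}. Auletta, Ferraioli, Rai, Scarpa and Winter \cite{AFRSW} placed these examples in a general framework. In their \emph{quantum correlated equilibrium}, each player holds part of a state and may deviate to any measurement on it. Among other questions, they asked how large the quantum gain in social welfare can be under conflicting interests, and whether it obeys an upper bound like those for Bell violations \cite{JPPVW10}.

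This paper asks what the equilibria of classical games reveal about the state used as advice. The correlation between types and actions reveals rather little. Some entangled states have a local model for all measurements \cite{Werner89,Barrett02}, so no Bell inequality separates them from shared randomness. Moreover, a bipartite correlation never singles out a mixed state, because a pure state of the same local dimension produces it too \cite{SVW16,SB20}. An equilibrium, however, says more than its correlation does. The correlation shows that the players know \emph{at least} so much about each other. The absence of profitable deviations shows that they know \emph{at most} so much. We will make these two bounds meet.

The closest earlier work is by Wang, Scarpa and Winter \cite{WSW26}. They use a guessing game to limit what one player can know about another, and obtain games in which particular separable states beat all classical advice. We owe to them the use of incentives for this purpose. As they point out, the earlier welfare advantages, such as \cite{Pappa15,GMMP20,AMP24}, are violations of Bell inequalities. Abbott, Mhalla and Pocreau \cite{AMP24} apply Bell self-testing of pure states to show that certain correlations are not quantum equilibria. Groisman et al.\ \cite{GMMP20} obtain unbounded welfare ratios from repetitions of multi-player pseudo-telepathy games.

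Outside game theory, all entangled states can be detected if something is added to the Bell scenario. One can add trusted quantum inputs \cite{Buscemi12}, further parties and entangled sources \cite{BSCA18}, or operational identities among the measurements, justified by an assumption of tomographic completeness \cite{Zhang25}. One can also broadcast each system to further parties, which moreover allows mixed states to be self-tested \cite{SP25}. Our games have classical types and no further players, and nothing is assumed about the measurements except that they are best responses.

\paragraph{Our contribution.}
Throughout, there are $n\ge2$ players, all Hilbert spaces have finite dimension, and ``entangled'' means not fully separable. A state is \emph{tomographic} if, for each player, the states to which the others can steer that player span all Hermitian matrices. For equal local dimensions this fails only on a set of measure zero. Any state becomes tomographic after embedding it in equal dimensions and mixing in an arbitrarily small amount of a fixed separable state.

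\begin{enumerate}
\item \emph{Self-testing} (Theorem~\ref{thm:rigid}). For every tomographic $\rho$ there is a finite game $G(\rho)$ in which $\rho$ sustains social welfare $1$, and every equilibrium of welfare $p$ uses advice that contains a \emph{faithful copy} of $\rho$ of weight $p$. Among states with the same local dimensions, only $\rho$ gives non-zero welfare, up to local unitaries and partial transpositions.

\item \emph{Comparison of advice} (Theorems~\ref{thm:gossner} and~\ref{thm:losr}). A state reproduces all equilibria of a tomographic $\rho$ in all games if and only if it contains a faithful copy of $\rho$ of weight $1$. If the mediator may first apply local operations and shared randomness, we characterize the welfare order for all pairs of states. The first statement is a quantum counterpart of Gossner's comparison of information structures \cite{Gossner00}. The second is a counterpart of Buscemi's theorem \cite{Buscemi12} for games without quantum inputs.

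\item \emph{The value of entanglement} (Theorem~\ref{thm:ent}). Let $\rho$ be entangled and tomographic, and let $0<\eta<1$. There is a game with payoffs in $[0,1]$ in which $\rho$ gives every player at least $1-\eta$ in a strict equilibrium, whereas separable advice gives at most $\eta$ in every equilibrium. Any other entangled state does the same after an arbitrarily small separable admixture. This also answers the question of \cite{AFRSW} on large separations: the ratio of quantum to classical welfare is unbounded already for two players, two qubits and bounded numbers of types and actions.
\end{enumerate}

We do not know whether the admixture is needed for states that are not tomographic.

The proofs turn the equilibrium conditions into a linear map that preserves orthogonality, and then factor it as a positive operator times a commuting Jordan homomorphism. This last pattern is familiar from Yeadon's description of the isometries of noncommutative $L^p$ spaces \cite{Yeadon81}. Jordan algebras also describe sufficiency for positive maps \cite{vLW26}. In our setting no isometry or positive map is given in advance, and it has to be obtained from finitely many incentive constraints.

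\paragraph{Organization of the paper.}
Section~\ref{sec:prel} fixes notation and collects some linear algebra. Section~\ref{sec:rigid} constructs the game and proves the self-testing theorem. Section~\ref{sec:compare} compares advice states. Section~\ref{sec:welfare} treats approximate equilibria and the welfare gain from entanglement. Section~\ref{sec:concl} lists open problems.

\section{Preliminaries}\label{sec:prel}

We write $\Herm(d)$ and $\Herm(\cH)$ for the real spaces of Hermitian operators on $\CC^d$ and on $\cH$. For a state $\omega$ on $\cH_1\otimes\dots\otimes\cH_n$ and Hermitian operators $X_j$ on $\cH_j$, $j\ne i$, the \emph{steered operator} of player $i$ is
\[
 \omega_i[X_{-i}]=\Tr_{-i}\Big[\omega\Big(\one_i\otimes\bigotimes_{j\neq i}X_j\Big)\Big].
\]
It is Hermitian and supported on the support of the marginal $\omega_i$. It is positive semidefinite if all $X_j$ are. A state is \emph{separable} if it is a mixture of $n$-fold product states.

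\subsection{Games and quantum correlated equilibria}

We follow \cite{AFRSW}. A game $G$ consists of finite sets of types $T_i$ and actions $A_i$, a prior $P$ on type profiles $\tv$, and payoff functions $v_i(\tv,\av)$. A \emph{solution} $(M,\omega)$ consists of an \emph{advice} state $\omega$ and, for every player $i$ and type $t_i$, a POVM $(M^{t_i}_{a})_{a\in A_i}$ on $\cH_i$. Its \emph{outcome} is the correlation $Q(\av\mid\tv)=\Tr\omega\bigotimes_jM^{t_j}_{a_j}$. Its \emph{social welfare} $\SW$ is the sum of the players' expected payoffs.

If type $t_i$ uses a POVM $N$ while the others follow the solution, its expected payoff is $\sum_a\Tr R_aN_a$, with the \emph{reward operators}
\[
 R_{a_i}=\sum_{\tv_{-i},\av_{-i}}P(\tv_{-i}\mid t_i)\,v_i(\tv,\av)\;\omega_i\big[M^{\tv_{-i}}_{\av_{-i}}\big].
\]
The \emph{regret} of the type is the largest gain that it can obtain by replacing $M^{t_i}$ with another POVM. The solution is a \emph{quantum correlated equilibrium}, or just an equilibrium, if all regrets vanish. It is \emph{strict} if each $M^{t_i}$ is the only optimal POVM of its type. Every classical correlated equilibrium can be realized as an equilibrium with separable advice \cite{AFRSW}.

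We will use the duality theorem of quantum detection theory \cite{Holevo73,YKL75}.

\begin{fact}\label{fact:dual}
For finitely many Hermitian operators $R_a$, the maximum of $\sum_a\Tr R_aN_a$ over POVMs equals the minimum of $\Tr Y$ over Hermitian $Y$ with $Y\ge R_a$ for all $a$.
\end{fact}

We call a minimizer $Y$ a \emph{dual solution}. The regret of a POVM $N$ equals $\sum_a\Tr(Y-R_a)N_a$, and every term of this sum is non-negative. Recall also that $\Tr AB=0$ implies $AB=0$ when $A,B\geq0$.

\subsection{Tomographic states}

\begin{definition}
A state $\rho$ on $\CC^{d_1}\otimes\dots\otimes\CC^{d_n}$ is \emph{tomographic} if, for every $i$, the operators $\rho_i[X_{-i}]$ span $\Herm(d_i)$.
\end{definition}

The marginals of such a state are invertible. For two players the condition says that $d_1=d_2$ and that $\rho$ has full operator Schmidt rank. These are the states that allow ancilla-assisted process tomography \cite{DL03}. By the Schmidt decomposition, every pure $n$-party state is tomographic on the supports of its marginals.

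\begin{proposition}\label{prop:generic}
Almost every state on $(\CC^d)^{\otimes n}$ is tomographic. Moreover, there is a separable state $\tau$ such that, for every state $\rho$ on this space,
\[
 \rho^{\theta}=(1-\theta)\rho+\theta\tau
\]
is tomographic for all but finitely many $\theta\in[0,1]$.
\end{proposition}

\begin{proof}
Let $F_1,\dots,F_{d^2}$ be rank-one projections that form a basis of $\Herm(d)$, let $X_1,\dots,X_{d^2}$ be the dual basis, and put $\tau=d^{-2}\sum_kF_k^{\otimes n}$. Let $f(\rho)$ be the product, over $i$, of the determinants of the $d^2$ vectors $\rho_i[X_k,\dots,X_k]$. This is a polynomial in $\rho$, and $\rho$ is tomographic whenever $f(\rho)\ne0$. Since $\tau_i[X_k,\dots,X_k]=d^{-2}F_k$, we have $f(\tau)\neq0$. Both claims follow.
\end{proof}

\paragraph{Example: Werner states.}
Our running example is $\mathsf W_w=w\proj{\Psi^-}+(1-w)\one/4$, where $\Psi^-$ is the two-qubit singlet and $0<w\le1$. For $\rho=\mathsf W_w$ and a rank-one projection $E$ we have $\rho_i[E]=\frac{1-w}4E+\frac{1+w}4(\one-E)$. Hence
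\[
 E=\Big(1-\frac1w\Big)\rho_i[E]+\Big(1+\frac1w\Big)\rho_i[\one-E],
\]
and $\mathsf W_w$ is tomographic. It is entangled for $w>1/3$ \cite{Werner89}. For $w\le5/12$, every correlation obtained from it by local POVMs is local \cite{Barrett02}.

\subsection{Jordan maps}

A \emph{Jordan map} is a linear map $J\colon\Herm(d)\to\Herm(\cH)$ with $J(X^2)=J(X)^2$. We extend it complex-linearly when convenient. Its structure is well known \cite{JR50,Stormer65}.

\begin{fact}\label{fact:jordan}
For every Jordan map there is a unitary identification $\cH=(\CC^d\otimes\cK^0)\oplus(\CC^d\otimes\cK^1)\oplus\cK^\perp$, where summands may be zero, under which
\[
 J(X)=(X\otimes\one)\oplus(X^{\mathsf T}\otimes\one)\oplus0 .
\]
\end{fact}

We write $J=J^0+J^1$ for the first two terms. In particular, $J$ is a positive map and $J(\one)$ is a projection.

\begin{lemma}\label{lem:trace}
If $h\ge0$ commutes with the range of a Jordan map $J$, then there are $q^0,q^1\ge0$ such that $\Tr hJ(X)J^b(X')=q^b\Tr XX'$ for all $X,X'$ and $b\in\{0,1\}$.
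\end{lemma}

\begin{proof}
Put $\varphi(X)=\Tr hJ^b(X)$. Since $h$ commutes with $J(X)$, we have $\Tr hJ(X)J^b(X')=\Tr hJ^b(X')J(X)$. The two sides are $\varphi(XX')$ and $\varphi(X'X)$, in some order. Thus $\varphi$ is a positive functional that vanishes on commutators, so it is a non-negative multiple of the trace.
\end{proof}

The next lemma reduces the Jordan property to finitely many conditions.

\begin{lemma}\label{lem:quad}
There is a set $T$ of at most $d^2(d^2+1)+2$ projections on $\CC^d$ that contains $\one$, is closed under $E\mapsto\one-E$, spans $\Herm(d)$, and has the following property. For every $X\in\Herm(d)$ there are real numbers $\lambda_E(X)$ such that
\[
 \beta(X,X)=\sum_{E\in T}\lambda_E(X)\,\beta(E,E)
\]
for every bilinear map $\beta$ on $\Herm(d)$, with values in any real vector space.
\end{lemma}

\begin{proof}
For mutually orthogonal projections $E,F$ we have $E\otimes F+F\otimes E=(E+F)^{\otimes2}-E^{\otimes2}-F^{\otimes2}$. By the spectral theorem, every $X\otimes X$ is therefore a linear combination of tensor squares of projections. These squares span a space of dimension at most $d^2(d^2+1)/2$. Choose projections whose squares form a basis of it, add $\one$, and add all complements. The stated property follows from $X\otimes X=\sum_E\lambda_E(X)E\otimes E$. Taking a partial trace shows that $T$ spans every $X$ with $\Tr X\ne0$, and hence all of $\Herm(d)$.
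\end{proof}

\section{Equilibria that determine their advice}\label{sec:rigid}

We first say what it means for an advice state to contain $\rho$. Then we build a game that enforces this.

\subsection{Faithful copies}

\begin{definition}[Faithful copy]\label{def:copy}
Let $\rho$ be a state on $\bigotimes_i\CC^{d_i}$. A state $\omega$ on $\bigotimes_i\cH_i$ \emph{contains a faithful copy of $\rho$} if there are Jordan maps $J_i\colon\Herm(d_i)\to\Herm(\cH_i)$, and operators $h_i\ge0$ commuting with the range of $J_i$, such that
\begin{equation}\label{eq:faithful}
 \omega_i\big[(J_j(X_j))_{j\ne i}\big]=h_i\,J_i\big(\rho_i[X_{-i}]\big)
\end{equation}
for all $i$ and all Hermitian $X_j$. The \emph{weight} of the copy is $p=\Tr\omega\bigotimes_jJ_j(\one)\in[0,1]$.
\end{definition}

The definition implies that $\rho$ can be extracted locally, up to transpositions. Indeed, multiply \eqref{eq:faithful} by $J_i^b(X_i)$ and take the trace. Lemma~\ref{lem:trace} gives numbers $q_i^b\ge0$ with
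\begin{equation}\label{eq:stat}
 \Tr\omega\Big(J_i^b(X_i)\otimes\bigotimes_{j\ne i}J_j(X_j)\Big)=q_i^b\,\Tr\rho\bigotimes_jX_j,
 \qquad q_i^0+q_i^1=p .
\end{equation}
Now let each player measure which summand of Fact~\ref{fact:jordan} they hold, and discard the factor $\cK^0$ or $\cK^1$. For $\sv\in\{0,1\}^n$, let $\xi_\sv\ge0$ be the unnormalized state left on $\bigotimes_i\CC^{d_i}$ when the results are $\sv$. Let $\Gamma_\sv$ transpose the systems with $s_i=1$. Then $\Tr\xi_\sv^{\Gamma_\sv}\bigotimes_jX_j=\Tr\omega\bigotimes_jJ_j^{s_j}(X_j)$, so \eqref{eq:stat} becomes
\begin{equation}\label{eq:extract}
 \sum_{\sv\colon s_i=b}\xi_\sv^{\Gamma_\sv}=q_i^b\,\rho,
 \qquad\text{and hence}\qquad
 \sum_{\sv}\xi_\sv^{\Gamma_\sv}=p\,\rho .
\end{equation}

Equation \eqref{eq:faithful} says in addition that the rest of a player's system carries no further information about the others' shares of $\rho$. It is the quantum form of Gossner's \emph{faithful interpretation} \cite{Gossner00}. It does not say that $\omega$ is a tensor product of $\rho$ with another state, since the remainders of several players may be jointly correlated with the copy. The next proposition shows that no game can exclude this possibility, or the transpositions.

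\begin{proposition}\label{prop:replace}
Let $\rho$ be any state, and let $\omega$ contain a faithful copy of $\rho$ of weight $1$. Then, in every game, every equilibrium outcome with advice $\rho$ is an equilibrium outcome with advice $\omega$.
\end{proposition}

\begin{proof}
Given an equilibrium $(M,\rho)$, let the players use the operators $J_i(M^{t_i}_a)$. Since $p=1$, the projection $\one-J_i(\one)$ annihilates $\omega$, and we add it to an arbitrary action. The outcome is unchanged by \eqref{eq:stat}. By \eqref{eq:faithful}, the reward operators $R_a$ of a type become $h_iJ_i(R_a)$. If $Y$ is a dual solution for the $R_a$, then $h_iJ_i(Y)\ge h_iJ_i(R_a)$ for all $a$. Also $\Tr h_iJ_i(Y)=(q_i^0+q_i^1)\Tr Y=\Tr Y$. So no deviation earns more than $\Tr Y$, which the type already earns.
\end{proof}

\subsection{The game of a tomographic state}\label{sec:game}

Fix a tomographic state $\rho$ on $\bigotimes_i\CC^{d_i}$. For a projection $E$, write $E^{(1)}=E$ and $E^{(0)}=\one-E$.

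\paragraph{Types.}
The type set $T_i$ is a set of projections on $\CC^{d_i}$ as in Lemma~\ref{lem:quad}. Types are independent and uniform. A player of type $E$ is meant to measure $(E^{(0)},E^{(1)})$ and announce the resulting bit.

\paragraph{Bets.}
A \emph{report} for player $i$ is a pair $r=(\tv_{-i},\av_{-i})$ with $\av_{-i}\in\{0,1\}^{n-1}$. Let $\cR_i$ be the set of reports, and put
\[
 \sigma_r=\rho_i\big[(t_j^{(a_j)})_{j\ne i}\big].
\]
These operators span $\Herm(d_i)$, because $\rho$ is tomographic and each $T_j$ is a spanning set. A \emph{bet} is a function $\cR_i\to\RR$. Fix a linear map $X\mapsto c_X$ from $\Herm(d_i)$ to bets such that
\[
 X=\sum_{r\in\cR_i}c_X(r)\,\sigma_r .
\]
Let $\delta_r$ be the bet that equals $1$ at $r$ and $0$ elsewhere. The \emph{exit bets} of player $i$ are
\[
 \cZ_i=\{\text{the zero bet}\}\;\cup\;\{-2c_F: F\in T_i\}\;\cup\;\{\pm(\delta_r-c_{\sigma_r}): r\in\cR_i\}.
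\]

\paragraph{Actions and payoffs.}
The action set $A_i$ is the disjoint union of $\{0,1\}$ and $\cZ_i$. A player who announces a bit \emph{stays}, and a player who chooses $z\in\cZ_i$ \emph{exits}. Define $u_i(\tv,\av)$ by the following table, where $r=(\tv_{-i},\av_{-i})$ and $E=t_i$.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{l|c|c}
 &\text{all other players stay}&\text{some other player exits}\\\hline
 \text{$i$ stays with bit $a$}&-c_{E^{(1-a)}}(r)&-1\\
 \text{$i$ exits with bet $z$}&z(r)&0
\end{array}
\]
With $T_{-i}=\prod_{j\ne i}T_j$ and $[\,\cdot\,]$ the indicator of an event, the game $G(\rho)$ has payoffs
\[
 v_i=|T_{-i}|\,u_i+\tfrac1n\,[\text{all players other than $i$ stay}].
\]
The second term is a bonus that does not depend on $a_i$. It affects welfare but not regrets, and we omit it from the reward operators.

\paragraph{Reward operators.}
Given any solution $(M,\omega)$ and a player $i$, define
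\begin{equation}\label{eq:DW}
 \hat\sigma_r=\omega_i\big[M^{\tv_{-i}}_{\av_{-i}}\big],\qquad
 D(X)=\sum_rc_X(r)\,\hat\sigma_r,\qquad
 W=\sum_{\tv_{-i}}\Big(\omega_i-\!\!\sum_{\av_{-i}\in\{0,1\}^{n-1}}\!\!\hat\sigma_{(\tv_{-i},\av_{-i})}\Big).
\end{equation}
Each summand of $W$ is positive semidefinite, and corresponds to the event that some other player exits. For type $E$, the reward operators are
\begin{equation}\label{eq:rewards}
\begin{aligned}
 &-D(E^{(1-a)})-W&&\text{for staying with bit $a$},\\
 &0,\quad-2D(F),\quad\pm\big(\hat\sigma_r-D(\sigma_r)\big)&&\text{for the exits}.
\end{aligned}
\end{equation}
A dual solution $Y$ of this type therefore satisfies
\begin{equation}\label{eq:dualineq}
 Y\ge0,\qquad Y+2D(F)\ge0\quad(F\in T_i),\qquad -Y\le\hat\sigma_r-D(\sigma_r)\le Y\quad(r\in\cR_i).
\end{equation}
For $a\in\{0,1\}$ we have the identity
\begin{equation}\label{eq:split}
 Y-R_a=\tfrac12Y+\tfrac12\big(Y+2D(E^{(1-a)})\big)+W,
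\end{equation}
in which all three terms are positive semidefinite. This is the idea of the construction. A player who stays accepts a bet that could have been either declined or doubled, and that is rational only if the bet is exactly fair.

\subsection{The self-testing theorem}

\begin{theorem}\label{thm:rigid}
Let $\rho$ be a tomographic state of $n\ge2$ players.
\begin{enumerate}
\item[(i)] The advice $\rho$, with $M^E_a=E^{(a)}$ for $a\in\{0,1\}$ and no exits, is an equilibrium of $G(\rho)$ of social welfare $1$.
\item[(ii)] Let $(M,\omega)$ be any equilibrium of $G(\rho)$, on spaces of any finite dimension. Then $\omega$ contains a faithful copy of $\rho$ whose weight equals the social welfare. Moreover, the compression of $M^E_a$ to the support of $\omega_i$ is $J_i(E^{(a)})$, for all $E\in T_i$ and $a\in\{0,1\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Here $\hat\sigma_r=\sigma_r$, $D(X)=X$ and $W=0$. All operators in \eqref{eq:rewards} are negative semidefinite, and the prescribed measurement earns $-\sum_a\Tr E^{(1-a)}E^{(a)}=0$. It is therefore optimal, and every player collects the bonus $1/n$.

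(ii) Compressing all POVMs to the supports of the marginals changes neither payoffs nor regrets. So assume that every $\omega_i$ is invertible. Let $\psi$ be a purification of $\omega$. An operator on $\cH_i$ that annihilates $\psi$ is then zero.

\emph{Step 1: complementary slackness.}
Let $Y$ be a dual solution for type $E$ of player $i$. The regret is zero, so \eqref{eq:split} gives
\begin{equation}\label{eq:slack}
 YM^E_a=0,\qquad D(E^{(1-a)})\,M^E_a=0,\qquad WM^E_a=0\qquad(a=0,1).
\end{equation}

\emph{Step 2: the players stay or exit together.}
Put $C^{t_i}=M_0^{t_i}+M_1^{t_i}$. The number $\Tr WC^{t_i}$ is the sum, over $\tv_{-i}$, of the probability given $\tv$ that $i$ stays while another player exits. It is zero by \eqref{eq:slack}. Hence, for $i\ne j$ and all types $t_i,t_j$, the positive semidefinite operator $C^{t_i}\otimes(\one-C^{t_j})$ annihilates $\psi$. Exchanging $i$ and $j$, we obtain
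\[
 C^{t_i}\psi=C^{t_i}C^{t_j}\psi=C^{t_j}\psi .
\]
Thus $C^{t_i}$ does not depend on $t_i$, and we call it $\Pi_i$. It is a projection, because $\Pi_i(\one-\Pi_i)\psi=\Pi_i(\one-\Pi_j)\psi=0$.

For $a\in\{0,1\}$ and $j\neq i$ we have $M^{t_j}_a\le\Pi_j$, so $(\one-\Pi_i)M^{t_j}_a\psi=M^{t_j}_a(\one-\Pi_j)\psi=0$. It follows that all operators $\hat\sigma_r$ and $D(X)$ of player $i$ are supported in the range of $\Pi_i$. Furthermore, for any $\tv_{-i}$,
\begin{equation}\label{eq:support}
 \sum_{\av_{-i}\in\{0,1\}^{n-1}}\hat\sigma_{(\tv_{-i},\av_{-i})}=\omega_i[\Pi_{-i}]=\Pi_i\,\omega_i\,\Pi_i ,
\end{equation}
which has the same range as $\Pi_i$.

\emph{Step 3: the Jordan map.}
By \eqref{eq:slack}, $Y\Pi_i=0$. Compressing \eqref{eq:dualineq} with $\Pi_i$ thus gives
\begin{equation}\label{eq:linear}
 D(F)\ge0\quad(F\in T_i),\qquad\hat\sigma_r=D(\sigma_r)\quad(r\in\cR_i).
\end{equation}
Put $h_i=D(\one)\ge0$. From $D(E)M^E_0=0$ and $D(\one-E)M^E_1=0$ we get
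\begin{equation}\label{eq:DhM}
 D(E)=D(E)\Pi_i=D(E)M^E_1=h_iM^E_1\qquad(E\in T_i).
\end{equation}
The left side is Hermitian, so $M^E_1$ commutes with $h_i$. Since $T_i$ is a spanning set, the range of every $D(X)$ lies in that of $h_i$. By \eqref{eq:support} and \eqref{eq:linear}, the range of $h_i$ is therefore exactly that of $\Pi_i$.

Define $J_i(X)=h_i^{-1}D(X)$, with the inverse taken on this range. The map $J_i$ is linear and $J_i(E)=M^E_1$ for $E\in T_i$. Hence all its values are Hermitian and commute with $h_i$. Also $J_i(\one)=\Pi_i$, so $J_i(E^{(0)})=M^E_0$. Next,
\[
 0=D(E)M^E_0=h_i\,M^E_1(\Pi_i-M^E_1)
\]
shows that $M^E_1$ is a projection. The quadratic map $X\mapsto J_i(X)^2-J_i(X^2)$ thus vanishes on $T_i$. By Lemma~\ref{lem:quad} it vanishes everywhere, so $J_i$ is a Jordan map.

This holds for every player. The identity $\hat\sigma_r=D(\sigma_r)=h_iJ_i(\sigma_r)$ is now exactly \eqref{eq:faithful} for $X_j=t_j^{(a_j)}$, and multilinearity extends it to all $X_j$.

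\emph{Step 4: the welfare.}
For every type profile, all players stay with probability $p=\Tr\omega\bigotimes_j\Pi_j$, which is the weight of the copy. Otherwise they all exit, and are paid $0$. By \eqref{eq:slack}, staying contributes $\sum_{a=0,1}\Tr R_aM^E_a=0$ to the expected payoff. Only the bonus remains, so each player earns $p/n$.
\end{proof}

\begin{corollary}\label{cor:rigid}
Let $\rho$ be tomographic, and let $\omega$ be the advice in an equilibrium of $G(\rho)$ with non-zero social welfare.
\begin{enumerate}
\item[(i)] If $\omega$ is separable, so is $\rho$. If all partial transposes of $\omega$ are positive semidefinite, so are those of $\rho$.
\item[(ii)] We have $\dim\cH_i\ge d_i$ for all $i$. If equality holds for all $i$, then $\omega$ equals some $\rho^{\Gamma_\sv}$ up to local unitaries.
\end{enumerate}
\end{corollary}

\begin{proof}
Both properties in (i) pass from $\omega$ to $\xi_\sv$, then to $\xi_\sv^{\Gamma_\sv}$, and then to $\rho$ by \eqref{eq:extract}. For (ii), each $J_i$ is non-zero, so Fact~\ref{fact:jordan} gives $\dim\cH_i\ge d_i$. In the case of equality, $J_i(X)$ is $U_iXU_i^\dagger$ or $U_iX^{\mathsf T}U_i^\dagger$ for a unitary $U_i$. Then $p=1$, and \eqref{eq:stat} determines $\omega$.
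\end{proof}

\paragraph{An example.}
For a qubit, Lemma~\ref{lem:quad} holds with $14$ types: $0$, $\one$, and the projections whose Bloch vectors are proportional to $\pm e_k$ or to $\pm(e_k+e_l)$, $k<l$. The game $G(\mathsf W_w)$ then has at most $73$ actions per player. The quantity $\Tr\mathsf W_w^2=(1+3w^2)/4$ is invariant under local unitaries and partial transposition. So $\mathsf W_w$ yields welfare $1$ in this game, while every $\mathsf W_{w'}$ with $w'\in(0,1]\setminus\{w\}$ yields welfare $0$ in all its equilibria. Removing noise from the advice is as harmful as adding it.

\section{Comparison of quantum advice}\label{sec:compare}

We now ask when one state is at least as good as another in every game. The answer depends on whether the mediator may process the state before distributing it.

\subsection{Advice distributed as it is}

\begin{theorem}\label{thm:gossner}
Let $\rho$ be tomographic, and let $\omega$ be any state of the same $n$ players. The following are equivalent.
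\begin{enumerate}
\item[(a)] In every game, every equilibrium outcome with advice $\rho$ is an equilibrium outcome with advice $\omega$.
\item[(b)] In every game, the best equilibrium welfare with advice $\omega$ is at least that with advice $\rho$.
\item[(c)] The game $G(\rho)$ has an equilibrium with advice $\omega$ and welfare $1$.
\item[(d)] The state $\omega$ contains a faithful copy of $\rho$ of weight $1$.
\end{enumerate}
\end{theorem}

\begin{proof}
For a fixed state, the equilibria form a compact set, which is non-empty by Nash's theorem. So the best welfare is attained. Clearly (a) implies (b). Theorem~\ref{thm:rigid} shows that (b) implies (c) and that (c) implies (d). Proposition~\ref{prop:replace} shows that (d) implies (a).
\end{proof}

\subsection{Advice processed by the mediator}

Let $\LOSR(\omega)$ be the set of states $\sum_\lambda\mu_\lambda(\Lambda_{1,\lambda}\otimes\dots\otimes\Lambda_{n,\lambda})(\omega)$. Here $\mu$ is a finitely supported probability distribution, and the $\Lambda_{i,\lambda}$ are quantum channels into an arbitrary finite-dimensional space for player $i$. These are the states that a mediator can prepare from $\omega$ by local operations and shared randomness. The players are not told $\lambda$ unless the channels record it. Let $\SW^*(G,\omega)$ be the supremum of the welfare over all equilibria of $G$ with advice in $\LOSR(\omega)$.

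\begin{definition}[Flagged copy]
A \emph{flagged copy} of a state $\rho$ on $\bigotimes_i\CC^{d_i}$ is a state $\sum_{\sv\in\{0,1\}^n}\xi_\sv\otimes\proj{\sv}$, in which player $i$ holds $\CC^{d_i}$ and the bit $s_i$, such that for all $i$ and $b$ there is $q_i^b\ge0$ with $\sum_{\sv\colon s_i=b}\xi_\sv^{\Gamma_\sv}=q_i^b\rho$.
\end{definition}

For instance, $\rho$ with all bits equal to $0$ is a flagged copy of $\rho$. In general, the bits tell the players whether to transpose their measurements.

\begin{theorem}\label{thm:losr}
Let $\rho$ and $\omega$ be arbitrary finite-dimensional states of $n\ge2$ players. Then $\SW^*(G,\omega)\ge\SW^*(G,\rho)$ for all games $G$ if and only if $\LOSR(\omega)$ contains a flagged copy of $\rho$.
\end{theorem}

\begin{proof}
We start with three observations.

(1) A flagged copy of a state contains a faithful copy of that state of weight $1$. Indeed, \eqref{eq:faithful} holds with $J_i(X)=X\otimes\proj0+X^{\mathsf T}\otimes\proj1$ and $h_i=\one\otimes\sum_bq_i^b\proj b$.

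(2) If $\rho'\in\LOSR(\rho)$, then local operations and shared randomness turn any flagged copy of $\rho$ into a flagged copy of $\rho'$. To see this, write $\rho'=\Lambda(\rho)$ with $\Lambda=\sum_\lambda\mu_\lambda\bigotimes_i\Lambda_{i,\lambda}$. Keep the bits, and apply $\Lambda_{i,\lambda}$ when $s_i=0$ and the channel $X\mapsto\Lambda_{i,\lambda}(X^{\mathsf T})^{\mathsf T}$ when $s_i=1$. This replaces each $\xi_\sv^{\Gamma_\sv}$ with $\Lambda(\xi_\sv^{\Gamma_\sv})$.

(3) If a state contains a faithful copy of $\rho'$ of weight $p>0$, then local channels map it to a mixture in which a flagged copy of $\rho'$ has weight $p$. Use the operations that lead to \eqref{eq:extract}, record the result $s_i$, and output a fixed state on the summand $\cK^\perp$.

Sufficiency now follows from (2), (1) and Proposition~\ref{prop:replace}.

For necessity, embed $\rho$ by local isometries in $(\CC^d)^{\otimes n}$, where $d=\max_id_i$. Each of $\rho$ and its embedding is in the $\LOSR$ set of the other, so by (2) it suffices to treat the embedded state. For all small $\theta>0$, the state $\rho^\theta$ of Proposition~\ref{prop:generic} is tomographic and belongs to $\LOSR(\rho)$. Hence $\SW^*(G(\rho^\theta),\omega)\ge1$. By Theorem~\ref{thm:rigid}, some state in $\LOSR(\omega)$ contains a faithful copy of $\rho^\theta$ of weight at least $1-\theta$. By (3), $\LOSR(\omega)$ contains a state on $(\CC^d\otimes\CC^2)^{\otimes n}$ that is within $2\theta$, in trace norm, of a flagged copy of $\rho^\theta$.

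The states of $\LOSR(\omega)$ on this fixed space form the convex hull of a compact set, and so they form a compact set. Let $\theta\to0$ along a convergent subsequence. The equations that define a flagged copy pass to the limit, which is thus a flagged copy of $\rho$ in $\LOSR(\omega)$.
\end{proof}

\section{Impact of entanglement on social welfare}\label{sec:welfare}

Corollary~\ref{cor:rigid} already separates every entangled tomographic state from all separable advice. However, the good equilibrium of $G(\rho)$ rests on ties, since a player loses nothing by exiting. We will remove the ties by paying a small premium for staying. For this we need a form of Theorem~\ref{thm:rigid} that tolerates small regrets, uniformly in the dimension of the advice.

\subsection{Approximate equilibria}

For a solution $(M,\omega)$ of $G(\rho)$, let $\eps$ be the largest regret, and $p$ the largest probability of staying, over all players and types. We write $\Theta^*$ for the adjoint of a linear map $\Theta$.

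\begin{theorem}\label{thm:robust}
Let $\rho$ be tomographic and $\gamma>0$. There is $\kappa>0$, depending only on $\gamma$ and the game $G(\rho)$, with the following property. For every finite-dimensional solution with $\eps\le\kappa p$, there are positive linear maps $\Theta_i\colon\Herm(d_i)\to\Herm(\cH_i)$ with $\Theta_i(\one)\le\one$ and
\[
 \big\|(\Theta_1^*\otimes\dots\otimes\Theta_n^*)(\omega)-p\rho\big\|_1\le\gamma p .
\]
\end{theorem}

We use one more known result, the bound of Barnum and Knill \cite{BK02} for the pretty good measurement.

\begin{fact}\label{fact:pgm}
Let $A,B\ge0$ and $L=A+B$. For $0\le K\le\one$, put $\err(K)=\Tr A(\one-K)+\Tr BK$. Then $\err(L^{-1/2}AL^{-1/2})\le2\err(K)$, where inverses are taken on the support of $L$.
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
For $p=0$, take $\Theta_i=0$. If the theorem were false, there would thus be a sequence of counterexamples with $p>0$ and $\eps/p\to0$. It suffices to construct, along any sequence of solutions with these two properties, maps whose error is $o(p)$.

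We suppress the index of the sequence. For operators or numbers, $A\approx B$ means $\|A-B\|_1=o(p)$. This relation survives adjoints, traces, and multiplication by operators of bounded norm. Matrices in $\Herm(d_i)$ are always fixed along the sequence. In the first three steps we consider one player $i$, with the notation \eqref{eq:DW}, and write $N_E=M^E_1$.

\emph{Step 1: approximate slackness.}
Let $Y$ be a dual solution for type $E$. By \eqref{eq:split}, for $a=0,1$,
\begin{equation}\label{eq:aslack}
 \Tr YM^E_a\approx0,\qquad\Tr D(E^{(1-a)})M^E_a\approx0,\qquad\Tr WM^E_a\approx0 .
\end{equation}
The last relation holds for all players and types. So, for every type profile, the probability that one player stays while another exits is $o(p)$. Consequently, for every type profile, all players stay with probability $\approx p$. Also $\Tr\hat\sigma_r\le p$, so that $\|D(X)\|_1=O(p)$, and
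\begin{equation}\label{eq:aexit}
 \Tr\hat\sigma_r(\one-M^E_0-M^E_1)\approx0 .
\end{equation}

By \eqref{eq:aexit}, the exits contribute $o(p)$ to the payoff of type $E$. Staying contributes at most $\Tr Y(M^E_0+M^E_1)=o(p)$. Since $Y\ge0$ and $\Tr Y$ is the payoff plus the regret, we get $Y\approx0$. From now on, $Y$ is the dual solution of one fixed type. Relations \eqref{eq:dualineq} give
\begin{equation}\label{eq:alinear}
 Y\approx0,\qquad D(F)+Y\ge0\quad(F\in T_i),\qquad\hat\sigma_r\approx D(\sigma_r)\quad(r\in\cR_i).
\end{equation}
Relations \eqref{eq:aslack} and \eqref{eq:aexit} give, for all $E\in T_i$,
\begin{equation}\label{eq:aerr}
 \Tr D(E)(\one-N_E)\approx0,\qquad\Tr D(\one-E)N_E\approx0,\qquad\Tr WN_E\approx0 .
\end{equation}
Finally, fix $\tv_{-i}$ and let $S$ be the sum of $\hat\sigma_{(\tv_{-i},\av_{-i})}$ over $\av_{-i}\in\{0,1\}^{n-1}$. The corresponding operators $\sigma_r$ add up to $\rho_i$, so
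\begin{equation}\label{eq:S}
 S\approx D(\rho_i),\qquad\Tr S\approx p,\qquad\omega_i\le S+W .
\end{equation}

\emph{Step 2: the outcome is that of $\rho$.}
For $A\ge0$ and $0\le K\le\one$, the Cauchy--Schwarz inequality gives $\|KA\|_1\le\sqrt{\Tr AK\cdot\Tr A}$. Apply it with $(A,K)=(D(E)+Y,\one-N_E)$ and with $(A,K)=(D(\one-E)+Y,N_E)$. By \eqref{eq:aerr}, we get $N_ED(E)\approx D(E)$ and $N_ED(\one-E)\approx0$. Setting $h=D(\one)+Y\ge0$, we conclude that
\[
 N_Eh\approx D(E)\approx hN_E,\qquad D(E)N_E\approx D(E)\qquad(E\in T_i).
\]
Choose a basis of $\Herm(d_i)$ inside $T_i$, and define a linear map $J$ by $J(E)=N_E$ on this basis. Each $J(X)$ is Hermitian with bounded norm, and
\begin{equation}\label{eq:acomm}
 J(X)h\approx D(X)\approx hJ(X).
\end{equation}
For every $E\in T_i$ we have $J(E)D(E)\approx J(E)hN_E\approx D(E)N_E\approx D(E)$. Apply Lemma~\ref{lem:quad} to the quadratic map $X\mapsto J(X)D(X)-D(X^2)$. Its coefficients $\lambda_E(X)$ do not depend on the solution, so
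\begin{equation}\label{eq:asquare}
 D(X^2)\approx J(X)D(X)\approx J(X)\,h\,J(X)\qquad(X\in\Herm(d_i)).
\end{equation}

Write $X\circ X'=\frac12(XX'+X'X)$. Polarizing \eqref{eq:asquare} and using \eqref{eq:acomm}, we obtain
\begin{equation}\label{eq:ajordan}
 hJ(X\circ X')\approx D(X\circ X')\approx h\big(J(X)\circ J(X')\big).
\end{equation}
Using this twice, and moving $h$ past $J(X_1)$ with \eqref{eq:acomm}, gives
\[
 D\big(X_1\circ(X_2\circ X_3)\big)\approx h\big(J(X_1)\circ(J(X_2)\circ J(X_3))\big).
\]
Any three operators satisfy $X_1\circ(X_2\circ X_3)-X_2\circ(X_1\circ X_3)=\frac14[[X_1,X_2],X_3]$. Therefore
\[
 \Tr D\big([[X_1,X_2],X_3]\big)\approx\Tr h\,\big[[J(X_1),J(X_2)],J(X_3)\big]
 =\Tr\,[J(X_3),h]\,[J(X_1),J(X_2)]\approx0 .
\]
Double commutators of Hermitian matrices span the traceless Hermitian matrices, because commutators span the Lie algebra $\mathfrak{su}(d_i)$. The matrix $X-(\Tr X)\rho_i$ is traceless, so \eqref{eq:S} gives $\Tr D(X)\approx p\Tr X$ for all $X$. By \eqref{eq:acomm} and \eqref{eq:ajordan},
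\[
 \Tr D(X)N_E\approx\Tr J(X)hN_E\approx\Tr J(X)hJ(E)\approx\Tr D(X\circ E)\approx p\Tr XE .
\]
Take $X=\sigma_r$ with $r=(\tv_{-i},(1,\dots,1))$, and $E=t_i$. By \eqref{eq:alinear},
\begin{equation}\label{eq:aoutcome}
 \Tr\omega\bigotimes_jM^{t_j}_1\approx p\,\Tr\rho\bigotimes_jt_j\qquad\text{for all }\tv .
\end{equation}

\emph{Step 3: an exactly positive map.}
For each integer $m\ge1$, fix a finite set $\cN_m$ of rank-one projections whose convex cone contains $F_0+\one/m$ for every rank-one projection $F_0$. Such a set exists by compactness, since every positive definite matrix is interior to the cone of finitely many rank-one projections. Put
\[
 V_m=\sum_{F\in\cN_m}\big|D(F)-J(F)hJ(F)\big| .
\]
Then $D(F)+V_m\ge J(F)hJ(F)\ge0$ for $F\in\cN_m$. By \eqref{eq:asquare}, $V_m\approx0$ for each fixed $m$. Define
\[
 D_m(X)=D(X')+(\Tr X')\,V_m,\qquad\text{where }X'=X+(\Tr X)\one/m .
\]
The map $D_m$ is positive, by the choice of $\cN_m$, and
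\[
 \|D_m(X)-D(X)\|_1\le|\Tr X|\,\big(\|D(\one)\|_1/m+(1+d_i)\Tr V_m\big).
\]
Let $m$ tend to infinity along the sequence, slowly enough that $\Tr V_m=o(p)$. This yields positive maps $\widetilde D$ with $\widetilde D(X)\approx D(X)$ for all $X$. Now put
\[
 L=\widetilde D(\one)+W,\qquad\Theta_i(X)=L^{-1/2}\widetilde D(X)L^{-1/2}.
\]
The map $\Theta_i$ is positive and $\Theta_i(\one)\le\one$.

Fix $E\in T_i$, and apply Fact~\ref{fact:pgm} with $A=\widetilde D(E)$ and $B=\widetilde D(\one-E)+W$. By \eqref{eq:aerr} we have $\err(N_E)\approx0$, and hence $\err(\Theta_i(E))\approx0$. If $0\le K,K'\le\one$, then $(K-K')^2$ is at most $2K+2K'$, and also at most $2(\one-K)+2(\one-K')$. Thus
\[
 \Tr L\,(\Theta_i(E)-N_E)^2\le2\err(\Theta_i(E))+2\err(N_E)=o(p).
\]
By \eqref{eq:S}, $\omega_i\le S+W\approx\widetilde D(\rho_i)+W\le L$. So $\Tr\omega_i(\Theta_i(E)-N_E)^2=o(p)$. In terms of a purification $\psi$ of $\omega$,
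\begin{equation}\label{eq:close}
 \|(\Theta_i(E)-M^E_1)\psi\|=o(\sqrt p).
\end{equation}

\emph{Step 4: conclusion.}
For a type profile $\tv$, write
\[
 \Tr\omega\bigotimes_j\Theta_j(t_j)=\big\langle\Theta_1(t_1)\psi,\;\Theta_2(t_2)\cdots\Theta_n(t_n)\psi\big\rangle .
\]
All these operators are contractions, and those of different players commute. By \eqref{eq:close}, replacing every $\Theta_j(t_j)$ with $M_1^{t_j}$ moves each of the two vectors by $o(\sqrt p)$. The resulting vectors have norm at most $\sqrt p$, so the inner product changes by $o(p)$. With \eqref{eq:aoutcome}, this gives
\[
 \Tr\omega\bigotimes_j\Theta_j(t_j)\approx p\Tr\rho\bigotimes_jt_j .
\]
The operators $\bigotimes_jt_j$ span the Hermitian operators on the fixed space $\bigotimes_j\CC^{d_j}$. Hence $(\bigotimes_j\Theta_j^*)(\omega)\approx p\rho$.
\end{proof}

\subsection{Entangled advice outperforms all separable advice}

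\begin{theorem}\label{thm:ent}
Let $\rho$ be an entangled tomographic state of $n\ge2$ players, and let $0<\eta<1$. There is an $n$-player game with independent uniform types and payoffs in $[0,1]$ such that:
\begin{enumerate}
\item[(i)] there is a strict equilibrium with advice $\rho$ in which every type of every player earns at least $1-\eta$;
\item[(ii)] in every equilibrium with separable advice, of any finite dimension, every type of every player earns at most $\eta$;
\item[(iii)] the numbers of types and actions are bounded in terms of $n$ and the local dimensions of $\rho$ alone.
\end{enumerate}
If $\rho$ is any finite-dimensional entangled state, embedded in equal local dimensions, then the same conclusion holds for $\rho^\theta=(1-\theta)\rho+\theta\tau$ for every sufficiently small $\theta>0$, with a game that depends on $\theta$.
\end{theorem}

\begin{proof}
The cone of unnormalized separable states is closed, so its distance from $\rho$ in trace norm is $2\gamma$ for some $\gamma>0$. Take $\kappa$ from Theorem~\ref{thm:robust}. Let $\bar u$ be the maximum of $|T_{-i}|\,|u_i(\tv,\av)|$ over $i$, $\tv$ and $\av$. Keep the types and actions of $G(\rho)$, which gives (iii), and use the payoffs
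\[
 v_i'=\eta\,\frac{|T_{-i}|\,u_i+\kappa\,[\text{$i$ stays}]+\bar u}{2\bar u+\kappa}
 +(1-\eta)\,[\text{all players other than $i$ stay}].
\]
The first term lies in $[0,\eta]$, so $v_i'\in[0,1]$. Best responses are the same as in $G(\rho)$ with a premium $\kappa$ for staying.

(i) Use the solution of Theorem~\ref{thm:rigid}(i). With the premium, the reward operator for bit $a$ is $\kappa\rho_i-E^{(1-a)}$, and those of the exits are negative semidefinite. The operator $Y=\kappa\rho_i$ dominates all of them, and the prescribed measurement earns $\Tr Y$. It is thus optimal, and any optimal POVM $N$ satisfies $(Y-R_a)N_a=0$ for all actions. For an exit, $Y-R_a\ge\kappa\rho_i$ is invertible, so $N_a=0$. For a bit, $E^{(1-a)}N_a=0$, and $N_0+N_1=\one$ then forces $N_a=E^{(a)}$. The equilibrium is therefore strict. All players stay, so each earns at least $1-\eta$.

(ii) Consider an equilibrium with separable advice $\omega$. A deviating type loses at most the premium that it was earning, which is at most $\kappa p$. As a solution of $G(\rho)$, the equilibrium therefore has $\eps\le\kappa p$. Suppose that $p>0$. Theorem~\ref{thm:robust} puts $p^{-1}(\bigotimes_i\Theta_i^*)(\omega)$ within distance $\gamma$ of $\rho$. But a product of positive maps sends $\omega$ into the separable cone, which contradicts the choice of $\gamma$. Hence $p=0$. No player ever stays, and all payoffs are at most $\eta$.

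For the last claim, $\rho^\theta$ is tomographic for all small $\theta>0$ by Proposition~\ref{prop:generic}. It is entangled for small $\theta$ because the set of separable states is closed.
\end{proof}

The state $\rho^\theta$ belongs to $\LOSR(\rho)$, while $\LOSR(\omega)$ consists of separable states when $\omega$ is separable. So a state is entangled if and only if a mediator who holds one copy of it, and may apply local operations and shared randomness, can beat all separable advice in some game.

\paragraph{An example.}
The Werner state $\mathsf W_{2/5}$ is entangled and violates no Bell inequality. By Theorem~\ref{thm:ent}, it gives social welfare at least $2(1-\eta)$ in a two-player game with $14$ types and at most $73$ actions per player. Every equilibrium of that game with separable advice, and in particular every classical correlated equilibrium, has welfare at most $2\eta$. Thus the ratio of quantum to classical welfare has no bound in terms of the numbers of players, types and actions and the dimension of the advice, even for payoffs in $[0,1]$. For $\eta<1/2$, the good outcome is a local correlation which is nevertheless an equilibrium only when it is produced with entanglement.

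\section{Conclusions and open problems}\label{sec:concl}

The equilibrium condition of \cite{AFRSW} bounds the players' information from above, and this is enough to identify any tomographic state as precisely as games allow. One consequence is that, for a mediator of selfish players, the states that improve on all separable advice are exactly the entangled ones, whether or not they are Bell-nonlocal. Several questions remain.

\begin{enumerate}
\item \emph{States that are not tomographic.} Can the admixture in Theorem~\ref{thm:ent} be dropped, and does the equivalence of (a) and (d) in Theorem~\ref{thm:gossner} hold for all $\rho$? A first step would be to decide whether two families of states with the same attainable measurement statistics are always interconvertible by positive trace-preserving maps, in the sense of \cite{vLW26}.

\item \emph{Explicit robustness.} The constant $\kappa$ in Theorem~\ref{thm:robust} does not depend on the dimension of the advice, but we have not estimated it. What is its best dependence on $\gamma$ and $\rho$?

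\item \emph{Degree of conflict.} The large ratios in Theorem~\ref{thm:ent} come from payoffs that depend mostly on the other players' actions. Is there an upper bound in terms of a measure of conflict, which reduces to that of \cite{JPPVW10} for full coordination games?

\item \emph{Natural games.} Our games are built from the state. Does Bell-local entanglement also beat all separable advice in auctions, or in the network congestion games discussed in \cite{AFRSW}?
\end{enumerate}

\end{document}
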